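# How Few Samples Does Offline Reinforcement Learning Need? Sharp Minimax Regret in Data-Starved MDPs via Product Backups

Claude

*Autonomous unpublished manuscript*

## Abstract

How good a policy can be learned from $n$ sampled transitions per state-action pair, when $n$ may be as small as one? We answer this question for episodic Markov decision processes (MDPs) with $A$ actions, unknown transitions, unknown reward distributions and total reward in $[0,1]$. Against all stochastic policies within trajectory KL divergence $K\ge1$ of the uniform policy, the minimax regret is, up to universal constants,
$$\min\Big\{1,\ \frac Kn+\frac{K}{\sqrt{n(K+\log A)}}\Big\}.$$
Neither the number of states nor the horizon appears. We also find the exact leading constants when $n\ll\log A$ and when $n\gg\log A$. In the first, data-starved, regime the regret is $K/n$. Every rule based on empirical means is limited to the rate $1/\sqrt n$ there.

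A single recursion attains all the upper bounds. It multiplies the sampled Bellman targets instead of averaging them, and it returns a certificate for its own policy.

## 1 Introduction

When experience is expensive, each available decision may have been tried only a few times. Standard guarantees for offline reinforcement learning (RL) say little about this situation. They require a confidence interval to hold at every state-action pair, so the number of samples per pair must exceed the logarithm of the number of pairs.

Zhang, Zhai and Zanette (2024) showed that this obstacle can be avoided in Gaussian multi-armed bandits. Their algorithm, TRUST, searches a trust region of stochastic policies and can succeed with one sample per arm. They apply it to RL by treating whole logging policies as arms, which discards the sequential structure. Two questions remain. Are few samples enough when the dynamics must be learned? And what is the best possible guarantee against a trust region?

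We answer both for KL trust regions. Write $\mathcal R$ for the minimax regret at radius $K$. When $n$ and $A$ are large and $1\le K\ll n$, we prove
$$\mathcal R\sim\begin{cases}K/n,& n\ll\log A,\\ K/\sqrt{2n\log A},& K\le\log A\ll n,\\ \sqrt{K/(2n)},&\log A\le K.\end{cases}$$
We also determine $\mathcal R$ up to universal constants for every $n\ge1$ and $A\ge2$. With enough actions, regret $\varepsilon$ therefore takes about $K/\varepsilon$ samples per pair, where a uniform convergence argument asks for $K/\varepsilon^2$.

Three ideas drive the result.

- The product of $n$ independent targets is an unbiased estimate of the $n$-th power of their mean, whatever their distribution.
- One convex function of the estimated and true values controls overestimation along whole trajectories. It replaces the union bound over states.
- The learner leaves the trust region. It tilts toward good actions as far as it can while the noise still averages out across actions.

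## 2 Additional related work

Pessimism is minimax optimal, up to logarithms, for tabular offline RL under single-policy concentrability (Rashidinejad et al., 2021; Li et al., 2024a). Equal sample counts correspond to a nonadaptive generative model (Azar et al., 2013; Li et al., 2024b). For discounted MDPs, Zurek and Chen (2026) settle that problem up to constants. Their bound includes a factor $\log(SA/\delta)$, with $S$ the number of states, which they show is necessary for success from all initial states at once. We study expected regret from a given initial state. Trajectory trees (Kearns et al., 1999) also avoid dependence on $S$, but rely on uniform convergence over a policy class. Our reward normalization follows Jiang and Agarwal (2018).

Rates of order $1/n$ are known for KL-*regularized* objectives, in bandits (Ji et al., 2026) and in MDPs (Liu, 2026a,b). They come from the curvature of the objective and take over at large sample sizes. Our $1/n$ rate concerns the unregularized return and holds at small sample sizes.

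Several of our tools have earlier sources. Product weights appear in the Prod algorithm (Cesa-Bianchi et al., 2007) and in betting confidence bounds (Waudby-Smith and Ramdas, 2024). Paying a KL term for a comparator is the PAC-Bayes method (Catoni, 2007). Dam et al. (2020) use power means of estimated values in tree search. For $n=1$ our policy is a reward-weighted update in the style of Dayan and Hinton (1997). The rates $1/n$ and $1/\sqrt{n\log A}$ also govern estimation of the distribution of $A$ coin biases from $n$ flips each (Tian et al., 2017; Vinayak et al., 2019). Appendix B is guided by the random energy model (Derrida, 1981) and uses the soft-covering argument of information theory (Hayashi, 2006; Hou and Kramer, 2013).

## 3 Data-Starved Markov Decision Processes

**Notation.** Logarithms are natural, $L=\log A$ and $x_+=\max\{x,0\}$. The symbols $\lesssim,\gtrsim,\simeq$ hide universal constants only.

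### 3.1 Episodic MDPs

The states form finite layers $\mathcal S_1,\dots,\mathcal S_H$, with initial state $s_1\in\mathcal S_1$. There is also a terminal state $\bot$. Taking action $a$ at $s\in\mathcal S_h$ produces $(r,s')\sim P(s,a)$, where $r\ge0$ and $s'$ is in the next layer or equals $\bot$.

From every state, the total reward is at most one almost surely. Equivalently, the largest possible remaining reward $g(s)$ satisfies
$$g(\bot)=0,\qquad r+g(s')\le g(s)\le1\quad\text{almost surely}.$$
The learner knows neither $P$ nor $g$. It receives $n$ samples from each $P(s,a)$, all independent. Section 5.4 allows unequal counts. We write $V^\pi(s)$ for the value of a policy and $V^\pi=V^\pi(s_1)$.

### 3.2 Trust regions and minimax regret

Fix a Markov reference policy $\mu$. For a Markov policy $\pi$, let
$$\kappa(s)=\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\mu(\cdot|s)\big),\qquad K_\pi=\mathbb E_\pi\sum_h\kappa(s_h).$$
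Thus $K_\pi$ is the KL divergence between the two trajectory laws.

**Definition 3.1 (Minimax regret).** For $\mu$ uniform on $A$ actions,
$$\mathcal R(n,A,K)=\inf_{\text{algorithms}}\ \sup_{\text{MDPs}}\ \Big[\sup_{\pi:\,K_\pi\le K}V^\pi-\mathbb E\,V^{\hat\pi}\Big].$$
The supremum covers all horizons and all state spaces. The algorithm is told the state space and may output any policy $\hat\pi$.

For example, playing uniformly on the better half of the arms of a bandit has $K_\pi=\log2$. Every policy has $K_\pi\le H\log A$.

### 3.3 A data-starved problem and failure of empirical means

The greedy rule sees a bandit dataset only through the empirical means. So do the lower confidence bound rule and TRUST when run with a common noise level. No such rule can beat $1/\sqrt n$, however many arms there are.

**Proposition 3.2.** Let $H=1$, $A\ge3200$, $K\ge7$ and $n\ge1$. Every rule that depends only on the empirical means has worst-case regret at least $1/(16\sqrt n)$.

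*Proof.* Let $X\sim\mathrm{Bin}(n,\frac12)/n$ and $Z=2\sqrt n(X-\frac12)$. Since $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$, symmetry and the Paley–Zygmund inequality give $\mathbb P(Z\ge\frac12)\ge\frac3{32}$. Also $\mathbb P(Z>3)\le e^{-9/2}$. Hence $E=\{\frac12\le Z\le3\}$ has probability at least $\frac1{16}$.

Make each arm good independently with probability $\frac1{400}$. Bad arms are Bernoulli$(\frac12)$. Each good arm pays a constant, drawn from the law of $X$ given $E$. Its mean exceeds $\frac12$ by between $\frac1{4\sqrt n}$ and $\frac3{2\sqrt n}$.

Given the empirical means, any arm is good with probability at most $\frac{16}{400}$. So the rule earns at most $\frac12+0.06/\sqrt n$ on average. By Chebyshev's inequality, at least $A/800$ arms are good with probability at least $\frac12$. The uniform policy on them then has $K_\pi\le\log800<7$. All means are at least $\frac12$, so the best comparator earns at least $\frac12+0.125/\sqrt n$ on average. ∎

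### 3.4 Can products help?

Give each arm a weight equal to the product of its $n$ rewards. An arm with mean $q$ has expected weight $q^n$, regardless of its variance. If there are many arms, the noise in the weights averages out and the policy behaves like $\pi_a\propto q_a^n$. This tilts toward good arms at inverse temperature of order $n$, which suggests regret $K/n$. The next section applies the same idea to Bellman targets.

## 4 PRoduct Of Samples for Policy Evaluation and Reweighting (PROSPER)

The algorithm has one parameter $t>0$. It determines a baseline $b$ and an upper level $M$:
$$b=\frac1{e^t-1},\qquad M=b+1=\frac1{1-e^{-t}}.$$
We will use $M/b=e^t$ and $1/t\le M\le1+1/t$.

> **Algorithm 1: PROSPER**
>
> 1. Set $\hat U(\bot)=b$.
> 2. For $h=H,\dots,1$ and $s\in\mathcal S_h$, let $(r_{aj},s'_{aj})_{j\le n}$ be the samples at $(s,a)$ and compute
> $$Y_{aj}=r_{aj}+\hat U(s'_{aj}),\qquad W_a=\prod_{j=1}^nY_{aj},$$
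> $$\hat U(s)=\Big(\sum_a\mu(a|s)W_a\Big)^{1/n},\qquad\hat\pi(a|s)=\frac{\mu(a|s)W_a}{\hat U(s)^n}.$$
> 3. Return $\hat\pi$ and $\hat V=\hat U(s_1)-b$.

The algorithm makes one pass over the data. By backward induction, $Y_{aj}$ and $\hat U(s)$ lie in $[b,b+g(s)]\subset[b,M]$.

## 5 Theoretical guarantees

### 5.1 Minimax and comparator-dependent analysis

**Theorem 5.1 (Main theorem).**

1. For all $n\ge1$, $A\ge2$ and $K\ge A^{-1/200}$,
$$\mathcal R(n,A,K)\simeq\min\Big\{1,\ \frac Kn+\frac K{\sqrt{n(K+\log A)}}\Big\}.$$
2. Let $n,A\to\infty$ with $1\le K=o(n)$. Then
$$\mathcal R(n,A,K)=(1+o(1))\cdot\begin{cases}\dfrac Kn&\text{if }n=o(\log A),\\[2ex] \dfrac K{\sqrt{2n\max\{K,\log A\}}}&\text{if }\log A=o(n).\end{cases}$$

PROSPER attains the upper bounds. The lower bounds need only one state per layer.

The upper bounds come from the following finite-sample statement. It allows any finite action set and any reference policy.

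**Theorem 5.2 (Guarantees for PROSPER).** Let $n\ge2$ and $t>0$, and fix any comparator $\pi$ with $K_\pi<\infty$.

1. (Certificate) For each $\delta\in(0,1)$, with probability at least $1-\delta$,
$$V^{\hat\pi}\ge\hat V-\frac{M\,(t+\log(1/\delta))}{n-1}.$$
2. (Any reference policy) $\mathbb E\hat V\ge V^\pi-D_1$, where
$$D_1=\frac{K_\pi}{nt}+\frac t8.$$
3. (Many actions) For each $\epsilon\in(0,\frac14]$ there is $A_\epsilon$, depending only on $\epsilon$, with the following property. Suppose $\mu(a|s)\le1/A$ everywhere for some $A\ge A_\epsilon$. Suppose also that
$$\beta:=\frac{nt^2}{8(1-2\epsilon)\log A}\le1\qquad\text{and}\qquad1+\beta<n.$$
Then $\mathbb E\hat V\ge V^\pi-D_2$, where $\eta=A^{-\epsilon^2/10}$ and
$$D_2=\frac{M(1+\beta)K_\pi}{n-1-\beta}+11\eta e^{3t}\Big(t+\frac{K_\pi}n\Big).$$

In parts 2 and 3, the regret satisfies $V^\pi-\mathbb EV^{\hat\pi}\le\frac n{n-1}D_i$, with $i=1$ and $i=2$ respectively.

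Part 2 also gives the exact constant for the classical task of competing with an optimal policy, whose value we denote by $V^*$.

**Corollary 5.3.** Let $n\ge2$, let $\mu$ be uniform, and set $t=\sqrt{8H\log A/n}$. Then every MDP with horizon $H$ satisfies
$$V^*-\mathbb EV^{\hat\pi}\le\frac n{n-1}\sqrt{\frac{H\log A}{2n}}.$$
If $H\log A\to\infty$ and $H\log A=o(n)$, every algorithm has regret at least $1-o(1)$ times this bound on some MDP with horizon $H$.

### 5.2 Proof of Theorem 5.2

Fix a state $s$ and write $\mu_a,\pi_a,\hat\pi_a$ for the action probabilities there. Let $\mathbb E_s$ and $\mathrm{Var}_s$ average over the samples at $s$, with later layers fixed. Let $P_a$ average over a fresh $(r,s')\sim P(s,a)$, with all data fixed. Write $Y_a=Y_{a1}$ and
$$q_a=\mathbb E_sY_a=P_a[r+\hat U(s')],\qquad\text{so that}\qquad\mathbb E_sW_a=q_a^n.$$

Each one-step inequality below compares a quantity at $s$ with the same quantity at $s'$, averaged over a policy that does not depend on the data. Taking full expectations and inducting backward sums the inequality along that policy's trajectory. We call this *telescoping*.

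**Part 1 and the regret statement.** Let $U(s)=b+V^{\hat\pi}(s)$ and $Q_a=P_a[r+U(s')]$. Then $Q_a$ depends only on later layers, and $U(s)=\sum_a\hat\pi_aQ_a$.

The function $\phi(x,y)=x^ny^{1-n}$ is convex and homogeneous of degree one. It is therefore subadditive, and $\phi(r+x,r+y)\le r+\phi(x,y)$. Convexity of $y^{1-n}$ gives
$$\phi(\hat U(s),U(s))\le\hat U(s)^n\sum_a\hat\pi_aQ_a^{1-n}=\sum_a\mu_aW_aQ_a^{1-n}.$$
The learned probabilities at $s$ have disappeared from the right side. By Jensen's inequality,
$$\mathbb E_s\,\phi(\hat U(s),U(s))\le\sum_a\mu_a\phi(q_a,Q_a)\le\sum_a\mu_aP_a\big[r+\phi(\hat U(s'),U(s'))\big].$$
Since $\phi(b,b)=b$, telescoping yields
$$\mathbb E\,\phi(\hat U(s_1),U(s_1))\le b+V^\mu\le M.\tag{1}$$

For $b\le y\le x\le M$ we have $\phi(x,y)\ge b\,e^{(n-1)(x-y)/M}$. Markov's inequality gives
$$\mathbb P(\hat V-V^{\hat\pi}>z)\le e^{\,t-(n-1)z/M}\qquad(z\ge0),\tag{2}$$
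which is part 1.

Inserting the tangent bound $\phi(x,y)\ge nx-(n-1)y$ into (1) gives
$$\mathbb EV^{\hat\pi}-V^\mu\ge\tfrac n{n-1}\,(\mathbb E\hat V-V^\mu).$$
If $V^\pi\ge V^\mu$, this turns parts 2 and 3 into the regret statement. Otherwise apply it to the comparator $\mu$, for which $D_i$ is no larger.

**Part 2.** Jensen's inequality gives
$$\log\hat U(s)\ge\frac1n\sum_{a,j}\pi_a\log Y_{aj}-\frac{\kappa(s)}n.\tag{3}$$
To handle intermediate rewards, we rescale the logarithm according to the remaining reward. For $x\in[0,1]$ define
$$\alpha_x=\frac x{\log(1+x/b)},\qquad\psi_x(v)=\alpha_x\log(1+v/b),$$
with $\alpha_0=b$. The coefficient $\alpha_x$ increases in $x$ to $\alpha_1=1/t$. We claim that
$$\psi_x(r+v)\ge r+\psi_{x'}(v)\qquad\text{if }r\ge0\text{ and }0\le v\le x'\le x-r.\tag{4}$$

By monotonicity of $\alpha$ we may take $x'=x-r$. Put $d=x-r-v$. For $y\ge d$,
$$y-\psi_y(y-d)=\frac{\alpha_y}{b+y}\cdot(b+y)\log\frac{b+y}{b+y-d}.$$
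The first factor equals $\int_0^1(\frac b{b+y})^zdz$, and the second equals $\sum_{k\ge1}\frac{d^k}{k(b+y)^{k-1}}$. Both are nonnegative and nonincreasing in $y$. Comparing $y=x$ with $y=x-r$ proves (4).

Let $\Psi(s)=\psi_{g(s)}(\hat U(s)-b)$. By (3) and (4),
$$\mathbb E_s\Psi(s)\ge\sum_a\pi_aP_a[r+\Psi(s')]-\frac{\kappa(s)}{nt}.$$
Telescoping gives $\mathbb E\Psi(s_1)\ge V^\pi-K_\pi/(nt)$. Hoeffding's lemma finishes the proof, because
$$\Psi(s_1)\le\psi_1(\hat V)=\tfrac1t\log(1-\hat V+\hat Ve^t)\le\hat V+\tfrac t8.$$

**Part 3.** Inequality (3) ignores the averaging of noise across actions. The next lemma exploits it and is proved in Appendix B. Let
$$\nu(s)=\sum_a\pi_a\mathrm{Var}_s(\log Y_a).$$

**Lemma 5.4.** Under the assumptions of part 3,
$$\mathbb E_s\hat U(s)\ge\sum_a\pi_aq_a-\frac{M(1+\beta)}{n-1-\beta}\,\kappa(s)-\eta Me^{2t}\nu(s).$$

It remains to bound the sum of the variances without paying for the horizon. Let $\chi(y)=(b/y)^M$, which is decreasing and lies in $[e^{-Mt},1]$ on $[b,M]$. Set $G_j=\prod_a\chi(Y_{aj})^{\pi_a}$. By (3),
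$$\prod_jG_j^{1/n}\ge\chi(\hat U(s))\,e^{-M\kappa(s)/n}\ge\chi(\hat U(s))-\frac{M\kappa(s)}n.$$
Under $\mathbb E_s$ the $G_j$ are i.i.d. Using $n\ge2$, the AM–GM inequality and then Jensen's inequality,
$$\mathbb E_s\prod_jG_j^{1/n}\le\big(\mathbb E_s\sqrt{G_1}\big)^2\le\sum_a\pi_a\big(\mathbb E_s\sqrt{\chi(Y_a)}\big)^2=\sum_a\pi_a\Big[\mathbb E_s\chi(Y_a)-\mathrm{Var}_s\sqrt{\chi(Y_a)}\Big].$$
As a function of $\log y$, $\sqrt{\chi(y)}$ is monotone with slope at least $\frac M2e^{-Mt/2}$ in absolute value. Also $\chi(r+\hat U(s'))\le\chi(\hat U(s'))$. Hence
$$\mathbb E_s\chi(\hat U(s))\le\sum_a\pi_aP_a\,\chi(\hat U(s'))+\frac{M\kappa(s)}n-\frac{M^2e^{-Mt}}4\,\nu(s).$$
Telescoping and $Mt\le1+t$ give
$$\mathbb E\,\mathbb E_\pi\sum_h\nu(s_h)\le\frac{4e^{1+t}}{M^2}\Big(1+\frac{MK_\pi}n\Big).$$
Now telescope Lemma 5.4. The variance terms total at most $4e\,\eta e^{3t}(1/M+K_\pi/n)$. Since $1/M\le t$ and $4e<11$, part 3 follows. ∎

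### 5.3 Proof of Theorem 5.1 and Corollary 5.3

The lower bounds are proved in Appendix C. For $n\ge2$, part 2 of Theorem 5.2 with $t=\sqrt{8K/n}$ gives
$$\mathcal R(n,A,K)\le\frac n{n-1}\sqrt{\frac K{2n}}.\tag{5}$$
Taking $K=H\log A$ gives the upper bound of Corollary 5.3.

**Universal constants.** The regret never exceeds one. For $n=1$, Proposition A.1 bounds it by $16K+1/A\le17K$.

Let $n\ge2$. If $K\ge L$ or $A<A_{1/4}$, then $K\gtrsim L$ and (5) suffices. Otherwise use part 3 with $\epsilon=\frac14$ and $t=t_0:=\min\{1,\sqrt{L/n}\}$, so that $\beta\le\frac14$. We have $t_0\le L/(nt_0)$ and $\eta L=A^{-1/160}L\lesssim K$. Therefore
$$D_2\lesssim\frac K{nt_0}=\max\Big\{\frac Kn,\frac K{\sqrt{nL}}\Big\}.$$

**Leading constants.** If $n=o(L)$, use part 3 with $t$ and $\epsilon$ fixed. Then $\beta\to0$ and $\eta=o(1/n)$, so $D_2=(M+o(1))K/n$. Letting $t\to\infty$ sends $M$ to one.

If $K\le L=o(n)$, take $t=\sqrt{8(1-2\epsilon)L/n}$. Then $\beta=1$, $Mt\to1$ and $\eta L\to0$. Hence
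$$D_2=(1+o(1))\frac{2K}{nt}=(1+o(1))\frac K{\sqrt{2(1-2\epsilon)nL}},$$
and we let $\epsilon\to0$. The case $K\ge L$ is (5). ∎

### 5.4 Unknown radius and uneven coverage

**Unknown radius.** Let $n\ge2$. Run PROSPER on the same data for every $t_k=2^kt_0\le1$, $k\ge0$, and keep the run with the largest $\hat V_k$. Integrating (2) gives
$$\sum_k\mathbb E(\hat V_k-V^{\hat\pi_k})_+\le\sum_k\frac{4e}{nt_k}\le\frac{8e}{nt_0}.$$
So the selected policy has expected value at least $\max_k\mathbb E\hat V_k-8e/(nt_0)$. The last term has the order of the minimax rate at $K=1$.

For $1\le K\le L$, the run $k=0$ attains the minimax rate, by part 3 of Theorem 5.2 if $A\ge A_{1/4}$ and by part 2 otherwise. For $L\le K\le n$, some $t_k$ is within a factor two of $\sqrt{K/n}$, and part 2 applies. For $K>n$ the rate is of order one. Thus one algorithm, with no tuning, is optimal up to constants for all $K\ge1$ simultaneously.

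**Uneven coverage.** Suppose the sample counts are arbitrary but fixed. Keep $n$ samples at each pair that has at least $n$, and set $Y_{aj}=b$ at the other pairs. This is PROSPER on a modified MDP in which those pairs terminate with zero reward.

The modification increases neither $K_\pi$ nor the value of any policy. It lowers $V^\pi$ by at most the probability that $\pi$ meets such a pair. So the certificate stays valid, and the regret bounds hold after adding that probability. Only the comparator needs to be covered.

## 6 Conclusion

Offline RL against a KL trust region is possible with a number of samples per pair that depends on neither the number of states nor the horizon. In the data-starved regime the optimal regret is $K/n$, which empirical means cannot achieve.

Some questions remain open. When $n$ is comparable to $\log A$, we determine the regret only up to universal constants. The threshold $A_\epsilon$ in our proof is large. The regret bounds are in expectation, although the certificate holds with high probability. We do not treat sample reuse across time steps or function approximation.

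## Appendix A. The one-sample case

Without data, Pinsker's inequality bounds the regret of $\mu$ by $\sqrt{K_\pi/2}$. One sample per pair makes the dependence linear, up to a term of order $1/A$.

**Proposition A.1.** Let $n=1$ and $b=1$, and suppose $\mu(a|s)\le1/A$ with $A\ge2$. For every $\pi$,
$$V^\pi-\mathbb EV^{\hat\pi}\le16K_\pi+\frac1{2(A-1)}.$$

*Proof.* Here $\hat U(s)=\sum_a\mu_aY_a\in[1,2]$, and $\mathbb E\hat U(s)=1+V^\mu(s)$. Let $Q^\mu_a=\mathbb Eq_a$ and $\sigma^2(s)=\mathrm{Var}_{a\sim\mu}(Q^\mu_a)$. Let $I(s)$ be the expected sum of $\sigma^2$ along a trajectory of $\mu$ from $s$. The law of total variance gives $I(s)\le\frac14$. We show that the learner gains nearly $I(s_1)/4$ over $\mu$, and that the comparator gains little more.

*The learner.* Use $U$ and $Q_a$ from Section 5.2, now with $\phi(x,y)=x\log(x/y)$. This function is convex and homogeneous of degree one, so $\phi(r+x,r+y)\le\phi(x,y)$. Concavity of the logarithm gives
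$$\phi(\hat U(s),U(s))\le\hat U(s)\log\hat U(s)-\sum_a\mu_aY_a\log Q_a.$$
On $[1,2]$ the second derivative of $x\log x$ lies in $[\frac12,1]$. Expanding around $\sum_a\mu_aq_a$ gives
$$\mathbb E_s\phi(\hat U(s),U(s))\le\sum_a\mu_a\phi(q_a,Q_a)+\tfrac12\mathrm{Var}_s\hat U(s)-\tfrac14\mathrm{Var}_\mu(q_a).$$
By convexity, $\mathbb E\,\mathrm{Var}_\mu(q_a)\ge\sigma^2(s)$. Telescoping and $\phi(x,y)\ge x-y$ give
$$\mathbb EV^{\hat\pi}-V^\mu\ge\tfrac14I(s_1)-\tfrac12N,\qquad N=\mathbb E\,\mathbb E_\mu\sum_h\mathrm{Var}_{s_h}\hat U(s_h).$$
Independence across actions gives $A\,\mathrm{Var}_s\hat U(s)\le\sum_a\mu_a\mathrm{Var}_sY_a$. Therefore
$$\mathbb E_s(2-\hat U(s))^2\le\sum_a\mu_aP_a\big[(2-\hat U(s'))^2\big]-(A-1)\mathrm{Var}_s\hat U(s).$$
Telescoping shows $N\le1/(A-1)$.

*The comparator.* Let $f(x)=(x-x^2)/4$. It is concave, with slope in $[\frac18,\frac14]$ on $[0,\frac14]$. Let $K_\pi(s)$ be the expected sum of $\kappa$ along $\pi$ from $s$. We prove by backward induction that
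$$V^\pi(s)\le V^\mu(s)+f(I(s))+16K_\pi(s).$$
Put $J_a=P_aI(s')$ and $X_a=Q_a^\mu+f(J_a)$. The induction hypothesis and concavity give
$$1+V^\pi(s)\le\sum_a\pi_aX_a+16(K_\pi(s)-\kappa(s)).$$
The variational formula for KL divergence, together with $e^y\le1+y+y^2$ for $|y|\le1$, gives
$$\sum_a\pi_aX_a\le16\kappa(s)+\sum_a\mu_aX_a+\tfrac1{16}\mathrm{Var}_\mu X.$$
Here $\mathrm{Var}_\mu X\le2\sigma^2(s)+\frac18\mathrm{Var}_\mu J$. Since $\sum_a\mu_aJ_a=I(s)-\sigma^2(s)$,
$$\sum_a\mu_aX_a\le1+V^\mu(s)+f(I(s))-\tfrac18\sigma^2(s)-\tfrac14\mathrm{Var}_\mu J.$$
The variance terms have a nonpositive sum, which completes the induction. Finally $f(I(s_1))\le I(s_1)/4$. ∎

## Appendix B. A fine-grained analysis of one backup

Let $\xi$ be a positive random variable with bounded logarithm. Call it **$u$-regular** if $\mathbb E\xi=1$ and $\Lambda(z)=\log\mathbb E\xi^z$ satisfies $\Lambda''\le u$ on $[0,2]$.

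In that case $\Lambda(z)-uz(z-1)/2$ is concave and vanishes at $0$ and $1$. So for $z\in[0,1]$,
$$\Lambda(z)\ge-\frac{z(1-z)u}2,\qquad\Lambda(1+z)\le\frac{z(1+z)u}2,\qquad-\frac u2\le\mathbb E\log\xi\le0.\tag{6}$$
Also $\mathrm{Var}(\log\xi)=\Lambda''(0)\le u$.

Let $\delta_0=\frac2\epsilon e^{-\epsilon^2L/4}$, and recall that $\eta=e^{-\epsilon^2L/10}$. Choose $A_\epsilon$ so that every $A\ge A_\epsilon$ satisfies
$$\delta_0+\sqrt{(2+L)\delta_0}\le\eta/2,\qquad2\eta L\le1,\qquad\epsilon L\ge3.\tag{7}$$
Below, $w$ is a probability vector, and terms of weight zero are omitted.

### B.1 Auxiliary lemmas

The first lemma shows that noise averages out when all weights are small.

**Lemma B.1.** Let the $f_a$ be independent and $u_a$-regular, with $u_a\le2L$. Suppose that $\log(1/w_a)\ge u_a/2+\epsilon L$ whenever $u_a>0$. Then $T=\sum_aw_af_a$ satisfies
$$\mathbb E\log T\ge-\frac\eta2\,\bar u,\qquad\text{where }\bar u=\sum_aw_au_a.$$

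*Proof.* Jensen's inequality, conditionally on $f_a$, gives
$$\mathbb E[T\log T]=\sum_aw_a\mathbb E[f_a\log T]\le\sum_aw_a\,\mathbb E\big[f_a\log(1+w_a(f_a-1))\big].$$
We bound the $a$-th expectation on the right by $\delta_0u_a$. It vanishes if $u_a=0$. If $0<u_a\le1$, it is at most
$$w_a\mathrm{Var}f_a\le e^{-\epsilon L}(e^{u_a}-1)\le\delta_0u_a.$$
If $u_a>1$, use $\log(1+x)\le x^\theta/\theta$ with $x=w_af_a$ and $\theta=\epsilon/2$. By (6), the expectation is at most
$$\theta^{-1}w_a^\theta\,\mathbb Ef_a^{1+\theta}\le\theta^{-1}e^{-\theta\epsilon L+\theta^2u_a/2}\le\delta_0.$$
Since $\mathbb ET=1$, we conclude that $\mathbb E\,\ell(T)\le\delta_0\bar u$, where $\ell(x)=x\log x-x+1$.

Next, for all $x>0$,
$$x-1-\log x\le\ell(x)+\sqrt{2\ell(x)}\,(-\log x)_+.\tag{8}$$
For $x\ge1$ this is the inequality $(x+1)\log x\ge2(x-1)$. For $x<1$ the left side equals $(1-x)\log(1/x)-\ell(x)$, and $(1-x)^2\le2\ell(x)$.

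Concavity of the logarithm and (6) give
$$\mathbb E(-\log T)_+^2\le\sum_aw_a\mathbb E\log^2f_a\le\sum_aw_a(u_a+u_a^2/4)\le(1+L/2)\,\bar u.$$
Take expectations in (8) at $x=T$, and apply the Cauchy–Schwarz inequality and (7). ∎

The second lemma allows large weights, at a price that will be charged to the KL divergence.

**Lemma B.2.** Let $0<\mu_a\le e^{-L}$ and $\beta\in(0,1]$. Let the $\xi_a$ be independent and $u_a$-regular, with $u_a\le u:=2\beta(1-2\epsilon)L$. For every probability vector $w$,
$$\mathbb E\log\sum_aw_a\max\Big\{1,\frac{w_a}{\mu_a}e^{-\epsilon L}\Big\}^\beta\xi_a\ge-\frac\eta2\sum_aw_au_a.$$

*Proof.* Define $\sigma_a\in[0,1]$ by
$$d_a=\log(1/w_a)-\epsilon L,\qquad\sigma_a^2=\min\{1,\,2(d_a)_+/u\}.$$
The logarithm of the sum is convex in each $\log\xi_a$. For a convex function $F$ and a centered variable $Z$, the map $\sigma\mapsto\mathbb EF(\sigma Z)$ is convex and minimized at zero. It is therefore nondecreasing on $[0,1]$. By independence, the left side can only decrease if we replace the $\xi_a$, one at a time, by
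$$\xi_a^{\sigma_a}e^{(1-\sigma_a)\mathbb E\log\xi_a}.$$
By (6), this quantity is at least $e^{-(1-\sigma_a^2)u/2}f_a$, where $f_a=\xi_a^{\sigma_a}/\mathbb E\xi_a^{\sigma_a}$.

The maximum in the statement compensates for the lost factor, because
$$(1-\sigma_a^2)\frac u2=\Big(\frac u2-(d_a)_+\Big)_+\le\beta\big((1-2\epsilon)L-d_a\big)_+\le\beta\Big(\log\frac{w_a}{\mu_a}-\epsilon L\Big)_+.$$
So the left side is at least $\mathbb E\log\sum_aw_af_a$. Each $f_a$ is $\sigma_a^2u_a$-regular. If $\sigma_a>0$, then $\log(1/w_a)\ge\sigma_a^2u/2+\epsilon L$. Lemma B.1 applies. ∎

### B.2 Proof of Lemma 5.4

Work under $\mathbb E_s$, discard actions with $\mu_a=0$, and let $\xi_a=W_a/q_a^n$. These variables are independent and have mean one.

For $\xi_a$, the derivative $\Lambda''(z)$ is $n$ times the variance of $\log Y_a$ under the law tilted by $Y_a^z$. The range of $\log Y_a$ has length at most $t$. For $z\in[0,2]$, the tilted density is at most $e^{2t}$. Hence $\xi_a$ is $u_a$-regular with
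$$u_a=n\min\{t^2/4,\ e^{2t}\mathrm{Var}_s(\log Y_a)\}\le2\beta(1-2\epsilon)L.$$

We compare the noisy backup with a noiseless power mean of lower degree $m=n/(1+\beta)>1$. Define
$$\tilde q_a=q_ae^{-\eta u_a/n},\qquad c=\Big(\sum_a\mu_a\tilde q_a^m\Big)^{1/m},\qquad x_a=(\tilde q_a/c)^m.$$
Then $\sum_a\mu_ax_a=1$ and
$$(\hat U(s)/c)^n=\sum_a\mu_ax_a^{1+\beta}e^{\eta u_a}\xi_a.\tag{9}$$

Let $z_a=((1+\beta)x_a-\beta)_+$. It satisfies $z_a\le x_a^{1+\beta}$, $z_a\le(1+\beta)x_a$ and $\sum_a\mu_az_a\ge1$. Put
$$\Sigma=\sum_a\mu_az_ae^{\eta u_a}\ge1,\qquad w_a=\mu_az_ae^{\eta u_a}/\Sigma.$$
By (7), $\eta u_a\le1$. This has two consequences. First,
$$\frac1\Sigma\le\sum_aw_ae^{-\eta u_a}\le1-\frac\eta2\sum_aw_au_a,\qquad\text{so}\qquad\log\Sigma\ge\frac\eta2\sum_aw_au_a.$$
Second, $w_a/\mu_a\le2ex_a$. Using $1+\beta\le e^\beta$ and $\epsilon L\ge3$,
$$z_a\Big(\frac{w_a}{\mu_a}e^{-\epsilon L}\Big)^\beta\le x_a^{1+\beta}\big(2e^{2-\epsilon L}\big)^\beta\le x_a^{1+\beta}.$$

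Thus the right side of (9) is at least $\Sigma$ times the sum in Lemma B.2. That lemma and the bound on $\log\Sigma$ give $\mathbb E_s\log(\hat U(s)/c)\ge0$. Hence $\mathbb E_s\hat U(s)\ge c$.

Finally let $\lambda=(m-1)/M$. The function $(\log y)^m$ is convex on $[1,e^{m-1}]$, and this interval contains every $e^{\lambda\tilde q_a}$. Jensen's inequality and the variational formula for KL divergence give
$$c\ge\frac1\lambda\log\sum_a\mu_ae^{\lambda\tilde q_a}\ge\sum_a\pi_a\tilde q_a-\frac{\kappa(s)}\lambda.$$
The lemma follows from $\frac1\lambda=\frac{M(1+\beta)}{n-1-\beta}$ and $\tilde q_a\ge q_a-\eta Me^{2t}\mathrm{Var}_s(\log Y_a)$. ∎

## Appendix C. Minimax lower bounds

Write $\mathcal R(K)=\mathcal R(n,A,K)$. This function is nondecreasing, and
$$\mathcal R(K)\ge\frac K{K'}\,\mathcal R(K')\qquad(K\le K').\tag{10}$$
To prove (10), prepend a zero-reward state. Let each of its actions enter the old initial state with probability $K/K'$ and terminate otherwise. The new samples carry no information. Values are multiplied by $K/K'$, and so is $K_\pi$ for comparators that follow $\mu$ at the new state.

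### C.1 A chain with hidden actions

**Lemma C.1.** For $K'\ge L$, $\theta\in(0,1]$ and $y>0$,
$$\mathcal R(K')\ge(1-A^{-\gamma})\tanh y,\qquad\gamma=\frac{\theta-\frac n{K'}\big(e^{2\theta(1+\theta)y^2}-1\big)}{1+\theta}.$$

*Proof.* Use one state per layer, and let $p=L/K'$ and $\Delta=\tanh y$. With probability $1-p$, an action moves on with zero reward. With probability $p$, it terminates with a Bernoulli reward. The mean of that reward is $(1+\Delta)/2$ for one hidden action $a_h^*$ and $(1-\Delta)/2$ for the others. The hidden actions are independent and uniform.

The comparator that plays every $a_h^*$ has $K_\pi\le L/p=K'$. The learner's average regret against it is
$$\Delta\sum_{h\le H}p(1-p)^{h-1}\big(1-\mathbb E\,\hat\pi_h(a_h^*)\big),\tag{11}$$
where $\hat\pi_h$ is its action distribution given that layer $h$ is reached.

Let $\mathbb E_0$ refer to the model with no good action in layer $h$. Let $Z_a$ be the likelihood ratio of the hypothesis $a_h^*=a$ against that model. A sample with a Bernoulli reward contributes a factor $e^{\pm2y}$, which is $4y^2$-regular. Any other sample contributes the factor one. By (6),
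$$\mathbb E_0Z_a^{1+\theta}\le\exp\big\{np\,(e^{2\theta(1+\theta)y^2}-1)\big\}.$$
Therefore
$$\mathbb E\,\hat\pi_h(a_h^*)\le\frac1A\mathbb E_0\max_aZ_a\le\frac1A\Big(\sum_a\mathbb E_0Z_a^{1+\theta}\Big)^{1/(1+\theta)}\le A^{-\gamma}.$$
Insert this into (11) and let $H\to\infty$. ∎

### C.2 A bandit with perfect arms

**Lemma C.2.** For $1\le K'\le L$ and $x>0$,
$$\mathcal R(K')\ge(1-e^{-x/n})(1-4e^{x-K'}).$$

*Proof.* Choose a uniformly random set $G$ of $k=\lceil Ae^{-K'}\rceil$ arms that always pay one. The other arms are Bernoulli$(e^{-x/n})$. The uniform policy on $G$ has value one and $K_\pi\le K'$.

Let $O$ be the set of arms whose samples all equal one. Given the data, $G$ is a uniform $k$-subset of $O$. Moreover $|O|=k+B$ with $B\sim\mathrm{Bin}(A-k,e^{-x})$. So the expected mass that any learner puts on $G$ is at most
$$\mathbb E\frac k{1+B}\le\frac{ke^x}{A-k+1}\le4e^{x-K'}.$$
The last step uses $k\le2Ae^{-K'}$ and $A-k+1\ge A/2$. Every arm outside $G$ loses $1-e^{-x/n}$. ∎

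### C.3 Completing the proofs

**Universal constants.** Suppose $L\ge4n$. Lemma C.2 with $K'=4n$ and $x=n$ gives $\mathcal R(4n)\ge\frac12$. By (10) and monotonicity, $\mathcal R(K)\gtrsim\min\{1,K/n\}$. This is the claimed order when $L\ge4n$.

Suppose $L<4n$. Use Lemma C.1 with $K'=\max\{K,L\}$, $\theta=1$ and $e^{4y^2}=1+K'/(2n)$. Then $\gamma=\frac14$, and (10) gives
$$\mathcal R(K)\gtrsim\frac K{K'}\min\{1,\sqrt{K'/n}\}.$$
If $K\ge4n$, this has order one. Otherwise $K'<4n$, and it has order $K/\sqrt{nK'}$, which is at least $K/(2n)$. This proves the lower bound in part 1 of Theorem 5.1.

**Leading constants.** If $n=o(L)$, use Lemma C.2 with $K'=\max\{K,\sqrt n\}$ and $x=K'-\sqrt{K'}$. Since $K'\to\infty$ and $K'=o(n)$, we get $\mathcal R(K')\ge(1-o(1))K'/n$.

If $L=o(n)$, use Lemma C.1 with $K'=\max\{K,L\}$, a fixed $\theta$, and $y=\frac1{1+\theta}\sqrt{K'/(2n)}$. Then $\gamma\to\theta^2/(1+\theta)^2>0$, so $A^{-\gamma}\to0$. Letting $\theta\to0$ afterwards gives $\mathcal R(K')\ge(1-o(1))\sqrt{K'/(2n)}$.

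In both cases, (10) gives the lower bound in part 2 of Theorem 5.1.

**Corollary 5.3.** Take a deterministic $A$-ary tree of depth $H$ with rewards only at the last step. It is equivalent to a bandit with $A^H$ arms and $n$ samples per arm. Apply the proof of Lemma C.1 to this bandit, with $p=1$ and $K'=H\log A$, and choose $y$ as above. The regret is at least $(1-o(1))\sqrt{H\log A/(2n)}$. ∎
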